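# Coherent Generalized Bayes for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized posteriors for causal effects use a loss whose nuisances and learning rate are fitted to the data. Refitting them breaks *coherence*: the posterior depends on how the data were divided into batches. We ask whether one fixed loss can learn the effect, the nuisances and the learning rate together, and what this costs. First, we show that every such loss for the average treatment effect (ATE) and a nuisance that does not involve the covariate distribution is built from the augmented inverse propensity weighted (AIPW) pseudo-outcome. We assume neither smoothness, orthogonality nor efficiency. Second, with $k$ covariate strata, a coherent update needs exactly $3k-1$ smooth parameters for consistency and $5k-1$ for calibration. In particular, it cannot be doubly robust for arbitrary working models. Third, for general covariates, we construct a coherent update that calibrates itself. If the nuisance prior has rate $\varepsilon_n=o(n^{-1/4})$, the posterior of the effect is within $O_P(\sqrt n\,\varepsilon_n^2)$ of the calibrated oracle posterior in total variation. No cross-fitting or prior-invariance condition is needed.

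## 1 Introduction

Evidence about a treatment often arrives in stages. Bayesian updating suits this situation, because each posterior serves as the next prior and the final answer does not depend on the staging. Bissiri et al. [2] derive generalized, loss-based updating from this property, which is called coherence.

Javurek et al. [1] bring generalized Bayes to causal inference. They put a prior on the effect and update it with a Neyman-orthogonal loss, using cross-fitted nuisances and a calibrated learning rate $\omega$. As they note, the update is coherent for a fixed additive loss and a fixed $\omega$. Their guarantees, however, rely on refitting as the sample grows, and then coherence is lost.

In this paper, we ask: ***can a single fixed loss learn the causal effect together with everything needed to quantify its uncertainty, and what must such a loss look like?*** Our **contributions** are:

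- **(1) The form of the loss.** Without a covariate model, coherence and consistency force the AIPW pseudo-outcome into the loss (Theorem 1). Neyman-orthogonality, which [1] chooses for robustness, becomes a necessity.
- **(2) The exact cost.** We find the least number of parameters for the ATE, the conditional average treatment effect (CATE), and the calibrated ATE (Theorem 2). The counts show that coherence excludes the usual double robustness.
- **(3) An efficient construction.** One explicit loss, with priors on the effect, on $\omega$ and on the nuisances, reproduces the calibrated oracle posterior of [1] (Theorem 3).

## 2 Related Work

**Generalized Bayesian inference:** Calibration can be obtained by resampling [3] or by a loss built from the whole sample's score [4]. For nuisance error $r_n$, [1] bounds the total variation between the cross-fitted and oracle posteriors by $O_P(\sqrt n r_n^2)+o_P(1)$. *However, these procedures do not update with one fixed additive loss.*

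**Bayesian causal inference:** The role of the propensity score and the harm done by feedback have long been debated for likelihoods [5, 6, 7]. Likelihood-based Bernstein–von Mises (BvM) theorems [8] use approximate invariance of the prior under a least favorable shift, which can fail for adaptive priors [9]. Data-dependent priors and posterior corrections relax such conditions [10, 11], but give up coherence. *These works do not determine what is possible over all losses.*

**Elicitation:** Savage [12] characterized the losses minimized by a mean. Bregman-type joint losses are known for Bayes risks and their differences [14, 15, 16], and our construction follows that pattern. Osband's principle [13, 14] obtains necessary conditions from the symmetry of a Hessian, an idea we also use. Quantities that can be learned in two steps need not admit a joint loss [17], and Jia [18] obtains exact parameter counts for central moments. *However, these results do not cover treatment effects or posterior calibration.*

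**Research gap:** We know of no earlier description of the joint losses for a treatment effect, or of the nuisances they must contain.

## 3 Problem Setup

**Notation:** We observe i.i.d. copies of $O=(X,A,Y)\sim P$, with $A$ binary. We write $Pf=\mathbb E_Pf(O)$, and $P_n$ for the empirical distribution. The propensity score is $e(x)$. The mean and variance of $Y$ given $(X,A)=(x,a)$ are $m_a(x)$ and $\sigma_a^2(x)$. We take the usual back-door identification assumptions as given. "Smooth" means $C^\infty$.

**Coherent updates:** An update multiplies the current belief about a parameter $\gamma$ by a positive factor that depends on $\gamma$ and the new batch of data. It is *coherent* if splitting a batch never changes the result. Splitting into single observations gives
$$
q_n(d\gamma)\propto\exp\Big\{-\sum_{i=1}^n\ell(O_i;\gamma)\Big\}\,q_0(d\gamma)\tag{1}
$$
for one fixed loss $\ell_\gamma=\ell(\cdot;\gamma)$. Under standard conditions, $q_n$ concentrates at the minimizer of $P\ell_\gamma$ [19]. As in [1], we require this minimizer to be unique. If it equals $\Gamma(P)$ for every $P$ in the model, we say that $\ell$ *elicits* $\Gamma$.

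**Nuisances:** Write $P=(p,K)$, where $p$ is the law of $X$ and $K_x$ is the law of $(A,Y)$ given $X=x$. A nuisance is *covariate-free* if it is a function of $K$ alone, as $e$ and $m_a$ are.

■ **Example 1 (ATE).** Let $\tau=m_1-m_0$ and $\theta=P\tau$. The AIPW pseudo-outcome can be written as
$$
\varphi=\frac{A-e}{e(1-e)}\,(Y-\tilde m),\qquad \tilde m=(1-e)m_1+em_0 .
$$
Its variance is the efficiency bound
$$
V=P\Big[\tau^2+\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\Big]-\theta^2 .\tag{2}
$$

■ **Example 2 (CATE).** The target is the function $\tau$.

## 4 Why coherent updating for causal inference is difficult

A first attempt is to add a smooth nuisance loss to the loss $\frac\omega2(\varphi-\theta)^2$ of [1] and update everything jointly. For discrete $X$, the derivative of the resulting risk in $e(x)$ at the truth is
$$
\omega p_x\Big\{\frac{\sigma_0^2}{(1-e)^2}-\frac{\sigma_1^2}{e^2}\Big\}(x).
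$$
This is generally nonzero, so the true parameter is not even stationary.

We now determine what any successful loss must do. The obstructions already appear in finite problems. In this section, $X\in\{1,\dots,k\}$, and $Y$ takes values in a finite set $\mathcal Y\subset\mathbb R$ with $|\mathcal Y|\ge2$.

### 4.1 The form of the loss

Let $\mathcal K$ be a nonempty open convex set of positive laws of $W=(A,Y)$. The model consists of all $(p,K)$ with $p$ positive and $K\in\mathcal K^k$.

We allow any estimand $\theta=\sum_xp_x\tau(K_x)$, where $\tau:\mathcal K\to\mathbb R$ is $C^1$ with nonvanishing derivative. Its uncentered efficient influence function is
$$
\varphi_K(x,w)=\tau(K_x)+d\tau_{K_x}(\delta_w-K_x).
$$
For the ATE, this is the AIPW pseudo-outcome. Let $I_K$ be the open interval between $\min_x\tau(K_x)$ and $\max_x\tau(K_x)$.

**Theorem 1 (Coherence forces AIPW).** *Let $k\ge3$. Suppose a real-valued loss elicits $(\theta,\eta(K))$, where $\eta$ is any map into any set. Then there are a strictly convex function $g$, a set $\mathcal R\subset\mathcal K$ of full Lebesgue measure, and functions $\ell_x$ such that*
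$$
\ell\big(x,w;\theta,\eta(K)\big)=-g(\theta)-g'(\theta)\{\varphi_K(x,w)-\theta\}+\ell_x(w;K_x)\tag{3}
$$
*for all $K\in\mathcal R^k$ and all $\theta\in I_K$ at which $g$ is differentiable. Outside a null set of distributions, $(\theta,\eta(K))$ determines $\varphi_K$. For the ATE, it therefore determines both $e$ and $\tilde m$.*

*Proof.* See Appendix A.1. ∎

For $g(\theta)=\omega\theta^2/2$, the loss (3) is $\frac\omega2(\varphi_K-\theta)^2$ plus a term free of $\theta$. So, conditionally on the nuisance, the AIPW update of [1] is the only possibility up to the choice of $g$.

In particular, no loss elicits $(\theta,e)$ or $(\theta,m_0,m_1)$. The regression-adjusted and inverse-weighted posteriors of [1] have no coherent counterpart on the same parameters. Unlike the argument of [5], this case for the propensity score needs only three strata and concerns only consistency.

### 4.2 The number of parameters

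We now allow arbitrary parameters, including a covariate model. Let $U$ be any nonempty open convex set of positive distributions, however small. To make dimension meaningful, we require $\Gamma:U\to\mathbb R^d$ to be smooth.

To define calibration, suppose that $\ell$ is $C^2$ on an open parameter set, that $H(P)=P\nabla^2\ell_{\Gamma(P)}$ is positive definite, and that the ATE is $\vartheta\circ\Gamma$ with $\vartheta$ differentiable. The update is *calibrated* if
$$
\nabla\vartheta^\top H(P)^{-1}\nabla\vartheta=V(P)\qquad\text{on }U.\tag{4}
$$
After scaling by $n$, the left side is the posterior variance in the BvM approximation. The right side is the asymptotic sampling variance of its center $\vartheta(\Gamma(P_n))=\theta(P_n)$.

**Theorem 2 (Exact cost of coherence).** *Let a smooth $\Gamma:U\to\mathbb R^d$ be elicited by a real-valued loss, which need not be continuous in (a) and (b).*

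*(a) If $\Gamma$ determines the ATE, then $d\ge3k-1$.*

*(b) If $\Gamma$ determines the CATE, then $d\ge2k$.*

*(c) If $|\mathcal Y|\ge3$ and the update is calibrated for the ATE, then $d\ge5k-1$.*

*All three bounds are attained.*

*(d) In (a), suppose $\Gamma=(\zeta,\eta)$ with $\zeta\in\mathbb R^r$ and $\eta$ covariate-free. On a dense open subset of $U$, the derivative of $(e,m_0,m_1)\in\mathbb R^{3k}$ along the level sets of $\Gamma$ has rank at most $r+1$. In (c), the same holds for $(e,m_0,m_1,\sigma_0^2,\sigma_1^2)$.*

*Proof.* See Appendix A.2. ∎

For comparison, the calibrated AIPW update of [1] depends only on the $2k+2$ quantities $(\theta,\omega,e,\tilde m)$. Part (d) says that a calibrated coherent update without a covariate model must learn five nuisance functions, up to a number of degrees of freedom that does not grow with $k$.

**Corollary 1 (Loss of double robustness).** *Let $\gamma=(\theta,\alpha,\beta)$, where $\alpha$ and $\beta$ index working models for $e$ and $(m_0,m_1)$. Consider any loss whose minimizer is unique and smooth on $U$. If $\dim\alpha+\dim\beta\le3k-3$, the $\theta$-coordinate of the minimizer differs from the ATE on a dense open subset of $U$.*

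*Proof.* The set of disagreement is open. If it missed a ball, Theorem 2(a) would fail on that ball. ∎

The corollary covers a saturated, hence always correct, propensity model paired with any outcome model of dimension at most $2k-3$. It also covers a saturated outcome model paired with any propensity model of dimension at most $k-3$. Plug-in AIPW is consistent in both cases. Thus cutting feedback, as [1] does, achieves something that no such joint loss can.

## 5 Method (Coherent Generalized Bayes)

We now let $X$ take values in an arbitrary measurable space. We define the loss in §5.1 and state its guarantees in §5.2.

### 5.1 A self-calibrating loss

Let $Z=Z(O)$ be a bounded vector whose regression $\mu_0(X)=\mathbb E[Z\mid X]$ lies in a known compact convex set $\mathcal M$. Let $f_1,f_2$ be $C^2$ near $\mathcal M$. For an $\mathcal M$-valued function $\mu$, evaluated at $X$, put
$$
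\varphi_\mu=f_1(\mu)+\nabla f_1(\mu)\cdot(Z-\mu),\qquad
\chi_\mu=f_2(\mu)+\nabla f_2(\mu)\cdot(Z-\mu).
$$
The estimand is $\theta_0=Pf_1(\mu_0)$. We require $f_2(\mu_0(X))=\mathbb E[\varphi_{\mu_0}^2\mid X]$ and set $V=\operatorname{Var}\varphi_{\mu_0}$.

■ **Example 1 (ATE).** Let $Y\in[0,1]$ and $e\in[e_-,1-e_-]$, where $e_->0$. Take
$$
Z=\big(A,\ AY,\ (1-A)Y,\ AY^2,\ (1-A)Y^2\big),\qquad \mathcal M=[e_-,1-e_-]\times[0,1]^4 .
$$
Then $\mu_0$ encodes exactly the five functions in Theorem 2(d). Let $f_1$ be $\tau$, and let $f_2$ be the bracket in (2), both written as rational functions of $\mu$. Then $\varphi_\mu$ is the AIPW pseudo-outcome. For binary $Y$, the last two coordinates can be dropped.

For $(\theta,\omega)\in\Xi=[-B,B]\times[\omega_-,\omega_+]$, with $\omega_->0$, define
$$
\ell(O;\theta,\omega,\mu)=\frac\omega2\big(\chi_\mu-2\theta\varphi_\mu+\theta^2\big)-\frac12\log\omega+\lambda|Z-\mu(X)|^2 .\tag{5}
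$$
Here $\lambda>0$ is any constant with
$$
\lambda\ge b\sup_{\mathcal M}\big(\|\nabla^2f_1\|+\|\nabla^2f_2\|\big),\qquad b=(B+1)\omega_+ .
$$
The loss replaces $\varphi_\mu^2$, which caused the failure at the start of Section 4, by its orthogonal version $\chi_\mu$.

**Algorithm:** Choose independent priors $\pi$ for $\theta$, $\pi_\omega$ for $\omega$, and $\Pi$ for $\mu$. Apply (1) with the loss (5), in any order and with any batching. Report the marginal $q_n^\theta$.

### 5.2 Theoretical results

Our benchmark is the calibrated oracle posterior of [1],
$$
q_{n,\mathrm{or}}(\theta)\propto\pi(\theta)\exp\{-n(\theta-\hat\theta)^2/(2V)\},\qquad\hat\theta=P_n\varphi_{\mu_0}.
$$
For nuisance functions, $\|\cdot\|$ denotes the $L^2(P)$ norm. For a sequence $\varepsilon_n$ with $n\varepsilon_n^2\ge1$, assume for large $n$:

- **(A1)** $(\theta_0,1/V)$ is interior to $\Xi$. The densities $\pi,\pi_\omega$ are bounded, and are continuous and positive at $\theta_0$ and $1/V$.
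- **(A2)** $\Pi(\|\mu-\mu_0\|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$.
- **(A3)** For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that, up to a $\Pi$-null set, the nuisance space has a countable partition into cells $B_j$ of diameter at most $C_\kappa\varepsilon_n$ with $\sum_j\Pi(B_j)^\kappa\le e^{C_\kappa n\varepsilon_n^2}$.

**Theorem 3 (Coherent, calibrated and efficient).** *Under (A1)–(A3) with $\varepsilon_n=o(n^{-1/4})$,*
$$
\mathrm{TV}(q_n^\theta,\,q_{n,\mathrm{or}})=O_P(\sqrt n\,\varepsilon_n^2).
$$
*Consequently, $\mathrm{TV}\big(q_n^\theta,\mathcal N(\hat\theta,V/n)\big)\to0$ in probability. Equal-tailed credible intervals have asymptotically exact coverage and efficient length.*

*Proof.* See Appendix A.3. ∎

**Practical implications of the assumptions.** Conditions (A2) and (A3) are prior-mass and summability conditions of the kind used for contraction rates [20]. They involve no shift of the prior. Appendix A.4 verifies them for two families on $[0,1]^D$.

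*(i) Gaussian processes.* Let $\mu=\Psi\circ W$, where $W$ is a centered continuous Gaussian process and $\Psi$ is Lipschitz into $\mathcal M$. If $\mu_0=\Psi\circ w_0$, the single bound $\Pr(\|W-w_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ gives both conditions for a multiple of $\varepsilon_n$.

*(ii) Adaptive priors.* Draw $N\ge1$ with probability proportional to $\exp(-N^D\log^2N)$. On each of $N^D$ equal cubes, draw a polynomial of degree at most $s$ in rescaled coordinates, with independent coefficients uniform on $[-N,N]$. Project its values onto $\mathcal M$. If $\mu_0$ is $\beta$-Hölder with $\beta\le s+1$, then $\varepsilon_n\asymp(\log^2n/n)^{\beta/(2\beta+D)}$. One prior and one loss thus give efficient inference for every $\beta>D/2$ in this range, whatever the covariate distribution.

■ **Example 1 (ATE, closed form).** For fixed $\omega$, a variant of the loss has a conjugate prior. Take features $\phi(a,x)\in\mathbb R^J$, an outcome model $m=\phi^\top\beta$ and a weight model $\alpha=\phi^\top\rho$. Write $\Delta f=f(1,X)-f(0,X)$. Using the Riesz loss [21] for $\alpha$, and $\lambda>\omega B$, let
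$$
\ell=\omega\Big[\tfrac{\theta^2}2-\theta\{\Delta m+\alpha(Y-m)\}\Big]+\tfrac\lambda2\big[(Y-m)^2+\alpha^2-2\Delta\alpha\big].
$$
Put $\xi=(\beta,\rho)$, $\Sigma=nP_n\phi\phi^\top$ and $y=(nP_n\phi Y,\ nP_n\Delta\phi)$. Up to a constant,
$$
nP_n\ell=\tfrac{n\omega}2\theta^2+\tfrac12\xi^\top(M_\theta\otimes\Sigma)\xi-\xi^\top(M_\theta\otimes I)y,
\qquad M_\theta=\begin{pmatrix}\lambda&\omega\theta\\ \omega\theta&\lambda\end{pmatrix}.
$$
Take $\theta\sim\pi$ and $\xi\mid\theta\sim\mathcal N(0,(M_\theta\otimes\Lambda)^{-1})$, with $\Lambda$ positive definite. On integrating out $\xi$, the powers of $\det M_\theta$ cancel and leave the factor $\exp\{\frac12y^\top(M_\theta\otimes(\Sigma+\Lambda)^{-1})y\}$. Hence, exactly,
$$
q_n^\theta(\theta)\propto\pi(\theta)\exp\{-\tfrac{n\omega}2(\theta-P_n\Delta\hat m)^2\},
$$
where $\hat m$ is the ridge regression with penalty $\Lambda$. For fixed features, this center is consistent if either true nuisance lies in their span [22]. This agrees with Corollary 1, because here the two working models cannot be chosen separately.

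**Conclusion:** Generalized Bayesian inference for causal effects can be coherent, calibrated and efficient at once. Without a covariate model, coherence singles out the AIPW loss. Its price is additional nuisance functions and the loss of double robustness for arbitrary working models.

## A Proofs

Throughout, $G(P)=\inf_\gamma P\ell_\gamma$ is the minimal risk. It is concave, hence locally Lipschitz on the models of Section 4, and $\ell_{\Gamma(P)}$ is a supergradient at $P$.

### A.1 Proof of Theorem 1

Write $\tau_x=\tau(K_x)$ and $b_x(\theta,K)=\sum_wK_x(w)\ell(x,w;\theta,\eta(K))$. For every probability vector $p$ with $\theta=p\cdot\tau\in I_K$,
$$
G(p,K)=p\cdot b(\theta,K).\tag{6}
$$
For positive $p$, this is the hypothesis. Any other such $p$ is a limit of positive vectors with the same $\theta$, and the inequalities expressing optimality pass to the limit. We will use that $G(p,K)$ does not depend on $K_x$ when $p_x=0$.

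**Step 1 (Fixed $K$).** This step is Savage's representation [12]. Suppose $I_K\ne\emptyset$, and let $z\cdot\mathbf 1=z\cdot\tau=0$. Near a positive $p$, for small $t$,
$$
G(p+tz,K)-G(p,K)=t\,z\cdot b(p\cdot\tau,K).
$$
Both terms on the left are concave in $p$ and have the supergradient $b(p\cdot\tau,K)$. Their difference is locally Lipschitz with derivative zero almost everywhere, so it is locally constant. Thus $z\cdot b(\theta,K)$ does not depend on $\theta\in I_K$.

It follows that $b(\theta,K)$ is a fixed vector plus an element of $\operatorname{span}(\mathbf 1,\tau)$. So (6) has the form
$$
G(p,K)=p\cdot h(K)-g_K(\theta),
$$
with $g_K$ convex on $I_K$. If $g_K$ were affine on an interval, $G$ would be affine on a segment along which $\theta$ varies. The minimizer at its midpoint would also be optimal at its endpoints, contradicting uniqueness. Hence $g_K$ is strictly convex.

**Step 2 (A common $g$).** Suppose $K$ and $K'$ agree at strata $i,j$ with $\tau_i<\theta<\tau_j$. Taking $p$ supported on $\{i,j\}$ shows that $g_K-g_{K'}$ is affine near $\theta$.

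Any $K,K'$ with $\theta\in I_K\cap I_{K'}$ are joined by finitely many such changes. Indeed, strata outside the pair $(i,j)$ can be changed freely. Putting any law with $\tau<\theta$ in a third stratum $l$ lets us replace the pair by $(l,j)$, and similarly for the upper member. These moves reach every ordered pair, with any laws on the required sides of $\theta$. For instance, $(i,j)\to(l,j)\to(l,i)\to(j,i)$ exchanges the positions.

The measures $g_K''$ therefore agree on overlaps. The intervals $I_K$ cover the open interval $\tau(\mathcal K)$, so these measures are restrictions of $g''$ for one strictly convex $g$. Absorbing affine functions into $h$, we obtain $G(p,K)=p\cdot h(K)-g(\theta)$.

**Step 3 (Locality of $h$).** If $K,K'$ agree at $x$ and at some $j$ with $\tau_j\ne\tau_x$, taking $p$ supported on $\{x,j\}$ gives $h_x(K)=h_x(K')$. A third stratum again lets us change the partner $j$ and its law. Thus $h_x$ depends only on $K_x$, and
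$$
G(p,K)=\sum_xp_xh_x(K_x)-g(\theta).\tag{7}
$$

**Step 4 (Recovering the loss).** By (7), each $h_x$ is locally Lipschitz. Let $\mathcal R$ be the set where all $h_x$ are differentiable. It has full measure by Rademacher's theorem.

For $(\theta,K)$ as in the statement, choose a positive $p$ with $p\cdot\tau=\theta$. Then $G$ is differentiable at $P=(p,K)$, so its supergradient is unique and
$$
\ell(o;\theta,\eta(K))=G(P)+dG_P(\delta_o-P).
$$
In the direction $\delta_{(x,w)}-P$, the velocity of $p$ is $\delta_x-p$, that of $K_x$ is $(\delta_w-K_x)/p_x$, and the other conditional laws are fixed. Differentiating (7) gives (3), with $\ell_x=h_x(K_x)+dh_x(\delta_w-K_x)$.

Finally, suppose two distributions share $(\theta,\eta)$ and have kernels $K,K'\in\mathcal R^k$ with $I_K,I_{K'}$ nonempty. Then $I_K\cap I_{K'}$ is a nonempty open interval. Subtract (3) at two differentiability points in it. Since $g'$ is strictly increasing, $\varphi_K=\varphi_{K'}$. For the ATE, $\varphi_K(x,1,y)=(y-\tilde m(x))/e(x)$ determines $e$ and $\tilde m$. ∎

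### A.2 Proof of Theorem 2

Let $T$ be the space of signed measures of total mass zero. The operator $C$ below is the splitting tensor from the geometry of nullity foliations [23].

**Lemma 1.** *Let $\Gamma$ be smooth, of constant rank, and elicited by some loss on a ball. Let $F$ be smooth and constant on the level sets of $\Gamma$, and let $z\in T$. If $\partial_zF$ is affine on each level set, then it is constant on each level set.*

*Proof.* **Step 1 (Level sets).** The level sets are convex, because optimality is defined by inequalities linear in $P$. They are also submanifolds with tangent spaces $N_P=\ker d\Gamma_P$. So each is open in $P+N_P$, and $N$ is constant along it.

Let $u$ be a smooth vector field with values in $N$, and let $C=Du$. Differentiating $\Gamma(P+tu(P))=\Gamma(P)$ in $P$ gives
$$
d\Gamma_{P+tu}(I+tC)=d\Gamma_P
$$
for small $t$. Hence $C$ preserves $N_P$ and induces a map $\bar C$ on $T/N_P$. The same calculation for $F$ gives
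$$
\partial_zF(P+tu)=dF_P(I+t\bar C)^{-1}z.\tag{8}
$$

**Step 2 (The Hessian of $G$).** The distribution $S=-D^2G$ is a positive semidefinite matrix-valued measure. We claim that, for a smooth nonvanishing vector field $w$,
$$
S(w,\cdot)=0\quad\Longleftrightarrow\quad w\text{ takes values in }N,\tag{9}
$$
and that the implication from right to left holds for all smooth $w$.

Almost everywhere, $dG_P=\ell_{\Gamma(P)}|_T$, and this function is constant on level sets. In coordinates that straighten the level sets, its distributional derivatives along $N$ vanish. This proves the implication from right to left.

Conversely, let $S(w,\cdot)=0$. In flow-box coordinates for $w$, the function $\ell_{\Gamma(P)}|_T$ is almost everywhere constant on almost every flow line. If it agrees at $P$ and $P'$, the two losses differ by a constant. Optimality at both points makes that constant zero, and uniqueness gives $\Gamma(P)=\Gamma(P')$. By continuity, $\Gamma$ is constant along the flow. This proves (9).

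In linear coordinates, we now have $\sum_iu_iS_{ij}=0$. Differentiating in the sense of distributions,
$$
\sum_i(\partial_lu_i)S_{ij}=\sum_iu_i\,\partial_i\partial_j\partial_lG .
$$
The right side is symmetric in $j$ and $l$. Therefore $S(Cy,w)=S(y,Cw)$ for all smooth fields $y,w$.

**Step 3 (No Jordan block at zero).** On a dense open set, the ranks of $\bar C$ and $\bar C^2$ are locally constant. Suppose they differ somewhere on it. Locally there is then a smooth field $y$ with $w=Cy\notin N$ and $Cw\in N$. Step 2 gives
$$
S(w,w)=S(y,Cw)=0.
$$
Since $S$ is positive semidefinite, $S(w,\cdot)=0$, contradicting (9).

Thus $T/N=\ker\bar C\oplus\operatorname{im}\bar C$ on this set, and $\bar C$ is invertible on its image. The right side of (8) is then a rational function of $t$ that stays bounded as $t\to\infty$. It is affine near zero, so it is constant. Hence $\partial_u\partial_zF=0$ on a dense set, and everywhere by continuity. Every vector in $N_P$ extends to such a field $u$, which proves the lemma. ∎

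For the theorem, define
$$
(q_{xa},v_{xa},s_{xa})=P\big[(1,Y,Y^2)\,\mathbf 1\{X=x,A=a\}\big].
$$
The only linear relation among the $4k$ functionals $(q,v)$ on $T$ is $\sum q_{xa}=0$. The same holds for the $6k$ functionals $(q,v,s)$ if $|\mathcal Y|\ge3$.

Appending any of the $q_{xa}$ to $\Gamma$ preserves elicitability, since we can add squared-error losses for them. All these finitely many maps have locally constant rank on a dense open set. We work in a small ball in that set. We have
$$
\theta=\sum_xp_x\Big(\frac{v_{x1}}{q_{x1}}-\frac{v_{x0}}{q_{x0}}\Big),\qquad p_x=q_{x0}+q_{x1}.
$$

**Step 1 (Cell probabilities).** On level sets of $(\Gamma,q_{x1})$, the derivative $\partial\theta/\partial v_{x1}=1+q_{x0}/q_{x1}$ is affine. By Lemma 1, $q_{x0}$ is constant on them.

**Step 2 (First moments).** Let $z$ increase $q_{x1}$ and decrease $q_{x0}$ at unit speed, with the other coordinates fixed. Then
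$$
\partial_z\theta=-p_x\Big(\frac{v_{x1}}{q_{x1}^2}+\frac{v_{x0}}{q_{x0}^2}\Big),\qquad
\partial_z^2\theta=2p_x\Big(\frac{v_{x1}}{q_{x1}^3}-\frac{v_{x0}}{q_{x0}^3}\Big).
$$
Both are affine on level sets of $(\Gamma,q_{x0},q_{x1})$. Applying Lemma 1 to $\theta$, and then to $\partial_z\theta$, shows that both are constant there. They are independent linear forms in $(v_{x0},v_{x1})$, so $v_{x0}$ and $v_{x1}$ are constant too.

By Steps 1 and 2, the span of $d\Gamma$ and the $k$ forms $dq_{x1}$ contains all of $dq,dv$. Hence $d+k\ge4k-1$, which is (a).

For (b), apply Step 2 with $\tau_x$ in place of $\theta$. The span of $d\Gamma$ and $dq$ then contains $dv$, so $d+(2k-1)\ge4k-1$.

**Step 3 (Second moments).** By (2), for a smooth function $\Phi$,
$$
V=\sum_{x,a}\frac{p_x^2s_{xa}}{q_{xa}^2}+\Phi(q,v).
$$
On a level set of $(\Gamma,q)$, the vector $v$ is constant, so $V$ is affine. Along a line in this set, (4) also gives
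$$
V=\nabla\vartheta^\top(H+t\dot H)^{-1}\nabla\vartheta,
$$
with $\nabla\vartheta$ fixed, $H$ positive definite and $\dot H$ symmetric. Simultaneous diagonalization shows that this rational function is bounded at infinity. So $V$ is constant on the level set.

Now apply Lemma 1 to $V$ and to $\partial_zV$. It shows that
$$
\frac{s_{x1}}{q_{x1}^3}-\frac{s_{x0}}{q_{x0}^3}\qquad\text{and}\qquad\frac{s_{x1}}{q_{x1}^4}+\frac{s_{x0}}{q_{x0}^4}
$$
are constant on these level sets. Thus all $s_{xa}$ are constant, and $d+k\ge6k-1$. This is (c).

**Step 4 (Part (d)).** The image of $N_P$ in the coordinates $(q,v)$ has dimension at most $k$. The directions that change only $p$ and lie in $N_P$ form a space of dimension at least $k-1-r$. This space injects into that image and is annihilated by $d(e,m_0,m_1)$. The rank in question is therefore at most $r+1$. Under (c), use $(q,v,s)$ in the same way.

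**Step 5 (Sharpness).** The loss $(Y-m_A(X))^2$ attains (b), and adding $-\log p_X$ attains (a). For (c), take
$$
-\log p_X+\frac{(Y-m_A(X))^2}{2\sigma_A^2(X)}+\frac12\log\sigma_A^2(X),
$$
which has $5k-1$ parameters. Its expected Hessian at the truth is block diagonal. The left side of (4) equals $\operatorname{Var}\tau(X)+\sum_{x,a}p_x^2\sigma_a^2(x)/q_{xa}=V$. ∎

### A.3 Proof of Theorem 3

Integrating out the nuisance multiplies the oracle density of $(\theta,\omega)$ by one factor. Its logarithm is convex in suitable coordinates, so a bound on its size also bounds its slope.

**Step 1 (Decomposition).** For $c\in\mathcal C=[-b,b]^2$, define
$$
R_{c,\mu}=c_1(\chi_\mu-\chi_{\mu_0})+c_2(\varphi_\mu-\varphi_{\mu_0})+\lambda\big(|Z-\mu|^2-|Z-\mu_0|^2\big),
$$
$$
F_n(c)=\log\int e^{-nP_nR_{c,\mu}}\,\Pi(d\mu).
$$
Conditioning on $X$ and using Taylor's theorem,
$$
|P(\varphi_\mu-\varphi_{\mu_0})|\le\tfrac12\sup\|\nabla^2f_1\|\,\|\mu-\mu_0\|^2,
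$$
and likewise for $\chi$. By the choice of $\lambda$,
$$
\tfrac\lambda2\|\mu-\mu_0\|^2\le PR_{c,\mu}\le\tfrac{3\lambda}2\|\mu-\mu_0\|^2.\tag{10}
$$
Also $|R_{c,\mu}-R_{c,\mu'}|\le C|\mu(X)-\mu'(X)|$, which is bounded. Hence there is a constant $C_0$ such that, for $0\le t\le1$,
$$
\mathbb E\,e^{-tn(P_n-P)(R_{c,\mu}-R_{c,\mu'})}\le e^{C_0nt^2\|\mu-\mu'\|^2}.\tag{11}
$$

Put $c(\theta,\omega)=(\omega/2,-\omega\theta)$ and $\hat V=P_n\chi_{\mu_0}-\hat\theta^2$. Then $(\hat\theta,\hat V)=(\theta_0,V)+O_P(n^{-1/2})$. On the event $\hat V>0$, the posterior density of $(\theta,\omega)$ is proportional to
$$
\pi(\theta)\pi_\omega(\omega)\exp\Big\{-\frac{n\omega}2(\theta-\hat\theta)^2-n\psi(\omega)+F_n(c(\theta,\omega))\Big\},\tag{12}
$$
where $\psi(\omega)=\frac12\{\omega\hat V-1-\log(\omega\hat V)\}$.

**Step 2 (Size of $F_n$).** Fix $c$ and drop it from the notation. Let $\bar R$ be the $\Pi$-average of $R_\mu$ over the ball in (A2). Jensen's inequality gives $F_n\ge-n\varepsilon_n^2-nP_n\bar R$. Both $P\bar R$ and $P\bar R^2$ are $O(\varepsilon_n^2)$. Chebyshev's inequality therefore gives $F_n\ge-O_P(n\varepsilon_n^2)$.

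For the upper bound, fix $\kappa\le1/2$ with $2C_0\kappa\le\lambda/4$ and take the cells in (A3). Choose $\mu_j\in B_j$, and put $d_j=\|\mu_j-\mu_0\|$. For $\mu\in B_j$, (10) gives
$$
P_nR_\mu\ge\tfrac\lambda4d_j^2-C\varepsilon_n^2+(P_n-P)R_{\mu_j}+(P_n-P)(R_\mu-R_{\mu_j}).
$$
Apply Hölder's inequality with exponents $1/(1-\kappa)$ and $1/\kappa$ to the two random factors. Then use Fubini's theorem and (11). This yields
$$
\begin{aligned}
\mathbb E\Big(\int_{B_j}e^{-nP_nR_\mu}d\Pi\Big)^{\kappa}
&\le\Pi(B_j)^\kappa\exp\Big\{nd_j^2\Big(\frac{C_0\kappa^2}{1-\kappa}-\frac{\kappa\lambda}4\Big)+Cn\varepsilon_n^2\Big\}\\
&\le\Pi(B_j)^\kappa e^{Cn\varepsilon_n^2}.
\end{aligned}
$$
Since $x\mapsto x^\kappa$ is subadditive, (A3) gives $\mathbb Ee^{\kappa F_n}\le e^{C'n\varepsilon_n^2}$. With Markov's inequality, we conclude that $F_n(c)=O_P(n\varepsilon_n^2)$ for each fixed $c$.

**Step 3 (Slope of $F_n$).** The function $F_n$ is convex, because $R_{c,\mu}$ is affine in $c$. Its maximum on $\mathcal C$ is attained at one of four corners, and $F_n(c)\ge2F_n(0)-F_n(-c)$. So $\sup_{\mathcal C}|F_n|=O_P(n\varepsilon_n^2)$.

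The compact set $c(\Xi)$ lies in the interior of $\mathcal C$. By convexity, $F_n\circ c$ is Lipschitz on $\Xi$ with constant $\sqrt n\,\delta_n$, where $\delta_n=O_P(\sqrt n\,\varepsilon_n^2)=o_P(1)$.

**Step 4 (Comparison with the oracle).** Set $h=\sqrt n(\theta-\hat\theta,\ \omega-1/\hat V)$. Let $E(h)$ be the exponent in (12) minus its value at $h=0$, and let
$$
E^\circ(h)=-h_1^2/(2V)-n\psi(\omega).
$$
With probability tending to one, there are fixed $a,C>0$ such that, throughout $\Xi$,
$$
E^\circ\ge-C|h|^2,\qquad \max(E,E^\circ)\le-a|h|^2+|h|,
$$
$$
|E-E^\circ|\le\delta_n|h|+C|h|^2\big(|h|/\sqrt n+|\hat V-V|\big).
$$
By (A1) and $|e^x-e^y|\le|x-y|e^{\max(x,y)}$,
$$
\int\pi\pi_\omega\,|e^E-e^{E^\circ}|\,dh=O_P(\sqrt n\,\varepsilon_n^2+n^{-1/2}),
$$
while $\int\pi\pi_\omega e^{E^\circ}dh$ is bounded below. The ratio of these integrals bounds the total variation between the normalized densities. The density built from $E^\circ$ factorizes and has $\theta$-marginal $q_{n,\mathrm{or}}$. Since $n^{-1/2}\le\sqrt n\,\varepsilon_n^2$, the stated rate follows.

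The normal approximation to $q_{n,\mathrm{or}}$ follows from (A1) and dominated convergence. Coverage follows from the central limit theorem for $\hat\theta$. ∎

### A.4 Verification for the two priors

In both cases we form the cells in the latent parameter space, which suffices for the proof above.

**Gaussian processes.** Condition (A2) is immediate. Put $\varepsilon=\varepsilon_n$ and $a=n\varepsilon^2$. Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of the reproducing kernel Hilbert space and of the supremum norm. Anderson's inequality gives $\Pr(W\in\varepsilon\mathbb B_1)\ge e^{-a}$. The Cameron–Martin and Borell inequalities [24] then give
$$
\Pr(W\in h+\varepsilon\mathbb B_1)\ge e^{-a-\|h\|_{\mathbb H}^2/2},\qquad \Pr(W\notin S_i)\le e^{-i^2/2},
$$
where $S_i=(\sqrt{2a}+i)\mathbb H_1+\varepsilon\mathbb B_1$.

As in [25], the first bound limits the number of disjoint $\varepsilon$-balls centered in $M\mathbb H_1$ to $e^{a+M^2/2}$. By scaling, $M\mathbb H_1$ has a $2L\varepsilon$-net of size at most $e^{a+M^2/(2L^2)}$. Take $L^2=4/\kappa$. Use these nets to partition $S_1$ and each $S_{i+1}\setminus S_i$, $i\ge1$, into cells of diameter at most $(4L+2)\varepsilon$. The sum in (A3) is at most
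$$
\sum_{i\ge0}\exp\Big\{a+\frac\kappa8(\sqrt{2a}+i+1)^2-\frac{\kappa i^2}2\Big\}\le e^{C_\kappa a}.
$$

**Adaptive priors.** Take $N\asymp(n/\log^2n)^{1/(2\beta+D)}$. The local Taylor polynomials of $\mu_0$ have bounded coefficients and error $O(N^{-\beta})$. Projection onto $\mathcal M$ does not increase this error. Coefficients within a small multiple of $\varepsilon_n$ of the Taylor coefficients have prior mass at least $\exp(-CN^D\log^2n)$. This gives (A2) when the constant in $\varepsilon_n$ is large.

For each $N$, the coefficient cube splits into at most $(CNn)^{CN^D}$ cells of diameter $\varepsilon_n$. The sum in (A3) is thus at most
$$
C\sum_N\exp\{N^D(C\log(Nn)-\kappa\log^2N)\}.
$$
For a large constant $C'_\kappa$, the terms with $\log N\ge C'_\kappa\sqrt{\log n}$ have a bounded sum. The remaining terms total $\exp(n^{o(1)})$, which is at most $e^{n\varepsilon_n^2}$ for large $n$. ∎

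## B Limitations

Theorems 1 and 2 concern losses with a unique minimizer, and Theorem 2 requires that minimizer to be smooth in $P$. Theorem 3 assumes bounded outcomes and known overlap bounds. It needs the $n^{-1/4}$ rate for every nuisance, including the conditional variances, whereas some non-coherent methods can trade one rate against another [10]. Calibration is established only for the marginal posterior of the effect. Our bound on $\lambda$ is conservative, and we have not studied finite-sample performance or computation outside the conjugate example.
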